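# Noise Thresholds of Self-Dictionary Greedy Pursuit: Every Finite $q$ Pays for the Number of Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Ma, Chan and Bioucas-Dias introduced $\ell_q$ SD-SOMP, a family of greedy algorithms that find the endmembers of a hyperspectral image together with their number. The member $q=\infty$ is the successive projection algorithm (SPA). We determine the worst-case noise tolerance of this family. Let $L$ be the number of pixels, $\sigma$ the smallest singular value of the endmember matrix, and $\kappa$ its conditioning. For every fixed finite $q>1$, the exact recovery threshold scales as $\sigma/(L\kappa^3)$. The tolerance of SPA, which is independent of $L$, is reached only when $q$ is of order $\kappa^2\ln L$, and we find the exact decay exponent across this transition. No symmetric norm improves on SPA by more than a constant factor. We also show that the constrained stopping rules of SD-SOMP fail at noise of order $\sigma/(L\kappa^4)$ for finite $q$, and $\sigma/\kappa^2$ for SPA, even if their tolerance is chosen in hindsight. For ill-conditioned endmembers these orders are sharp, and removing the constraints from the stopping rule provably increases robustness.

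## 1 Introduction

In hyperspectral unmixing, each measured pixel is a noisy convex combination of $N$ unknown spectra, called endmembers. If every endmember occurs alone in some pixel, the task is to locate these pure pixels and to count the endmembers. The same model is known as near-separable non-negative matrix factorization.

Fu *et al.* [1] approached this task by running simultaneous orthogonal matching pursuit (SOMP) with the image as its own dictionary. Their algorithm, $\ell_q$ SD-SOMP, selects the pixel whose correlations with the residual have the largest $\ell_q$ norm. It stops when a convex hull test is passed. They proved noiseless recovery for all $q>1$, identified the case $q=\infty$ with SPA [2], and derived noisy guarantees for that case from the Gillis–Vavasis theorem [3]. An extension to finite $q$ is sketched in [1, Remark 4], and the simulations there show essentially no difference between $q=2,5,\infty$.

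Later analyses concern SPA and its preconditioned or denoised variants [4, 5, 6]. The closest is that of Barbarino and Gillis [4], who proved that the error amplification $\kappa^2$ of SPA is tight when $N\ge3$ is known. General noise analyses of SOMP, such as [7], rest on dictionary conditions that a self-dictionary with repeated pixels violates. To our knowledge, no lower bound was available for finite $q$ or for the stopping rules.

This paper supplies such lower bounds, together with guarantees that match them. We make two contributions.

1. We determine the exact recovery threshold through a single scalar function, for all $q\in(1,\infty]$. Although the $\ell_q$ and $\ell_\infty$ norms differ by only $L^{1/q}$, every fixed finite $q$ loses a full factor of $L$. This loss also occurs under white Gaussian noise.
2. We determine the limits of the two stopping rules of [1]. Their non-negativity and sum-to-one constraints were regarded in [1] as important for controlling noise. We show that they reduce the noise tolerance by a factor of order at least $\kappa/\sqrt N$.

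The table summarizes the orders, with $d$ the abundance gap defined in Section 2. The last two columns are sharp up to absolute constants for $N\ge4$ and $\kappa$ above an absolute constant. The last row also requires $\kappa\ge\sqrt N$.

| | Guarantee in [1], $q=\infty$ | $1<q\le\kappa^2$ | $q\ge16\kappa^2\ln L$ |
|---|---|---|---|
| Noise allowed for exact recovery | $\dfrac{d\sigma}{\sqrt N\kappa^2}$ | $\dfrac{(q-1)d\sigma}{L\kappa^3}$ | $\sigma\min\left\{\dfrac1{\sqrt N},\dfrac d\kappa\right\}$ |
| Endmember error per unit of small noise | $\kappa^2$ | $\dfrac{L\kappa^4}{q-1}$ | $\kappa^2$ |
| Noise allowed for identifying $N$ | $\dfrac{\sigma}{\sqrt N\kappa^2}$ | $\dfrac{(q-1)\sigma}{L\kappa^4}$ | $\dfrac{\sigma}{\kappa^2}$ |

Two ideas are borrowed. Analyzing a greedy step through the edges of the simplex follows [3, 4]. Our stopping-rule example builds on the observation in [4] that the worst error of SPA arises at its second step. Our main new tool is Lemma 2, which replaces the strong convexity and smoothness assumptions of [3]. Those assumptions can fail for the data-dependent scores considered here.

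## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $\mathbf 1$ for the all-one vector. The columns of $X$ indexed by $\Lambda$ form $X_\Lambda$, and $P^\perp_Y$ projects onto the orthogonal complement of the range of $Y$. The relation $\asymp$ means equality up to constant factors, which are absolute unless stated otherwise.

A norm $\varphi$ on $\mathbb R^L$ is *symmetric* if it is invariant under permutations and sign changes of the entries. We normalize $\varphi(e_1)=1$ and put $\lambda=\varphi(\mathbf 1)$, so that $\|y\|_\infty\le\varphi(y)\le\lambda\|y\|_\infty$. Such norms are monotone in the absolute values of the entries, and under weak majorization of non-negative vectors [9, Ch. IV].

### 2.2 Problem Setup

Fix $N\ge2$, $L\ge2N$ and $0<\sigma\le K$, and set
$$\kappa=K/\sigma,\qquad \tau=1/(2\kappa^2-1).$$

**Definition 1.** An *$\epsilon$-instance* is a matrix $X=[x[1],\dots,x[L]]$, with any number of rows, such that
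$$x[n]=As[n]+v[n],\qquad s[n]\ge0,\qquad \mathbf 1^Ts[n]=1,\qquad \|v[n]\|\le\epsilon .$$
Here $A=[a_1,\dots,a_N]$ has full column rank, $\sigma_{\min}(A)\ge\sigma$ and $\|a_i\|\le K$. Moreover, every endmember $i$ has a *pure pixel*, that is, an index $n$ with $s[n]=e_i$.

An index set is *complete* if it consists of one pure pixel of each endmember. As in [1], the abundance gap is
$$d(S)=\min_i\ \min_{n:\,s[n]\ne e_i}\|e_i-s[n]\|_1 .$$

### 2.3 SD-SOMP and Its Stopping Rules

Starting from $\Lambda_0=\varnothing$ and $R_0=X$, the algorithm computes
$$\hat n_k\in\arg\max_n\varphi(R_{k-1}^Tx[n]),\qquad \Lambda_k=\Lambda_{k-1}\cup\{\hat n_k\},\qquad R_k=P^\perp_{X_{\Lambda_k}}X .$$
We call the maximized quantity the *score* and $x[\hat n_k]$ the $k$th *pick*. The score is unchanged if $x[n]$ is replaced by its residual, the $n$th column of $R_{k-1}$. Unless stated otherwise, $\varphi=\|\cdot\|_q$ with $1<q\le\infty$. Our guarantees and counterexamples hold however ties are broken.

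Given a tolerance $\delta\ge0$, the algorithm stops at the first $k$ that passes the chosen test.

- **Stopping Rule 1.** Every pixel is within $\delta$ of the convex hull of the first $k$ picks.
- **Stopping Rule 2.** Pick $k+1$ is within $\delta$ of that convex hull.
- **Stopping Rule 3.** Pick $k+1$ is within $\delta$ of the linear span of the first $k$ picks.

Rules 1 and 2 are those of [1]. Rule 3 uses the unconstrained residual, as in [8] and [3, Remark 1].

**Definition 2.** For $d\in(0,1]$, let $\epsilon_{\rm rec}$ be the supremum of all $\epsilon$ such that $\Lambda_N$ is complete on every $\epsilon$-instance with $d(S)\ge d$. For a stopping rule, let $\epsilon_{\rm ord}$ be the supremum of all $\epsilon$ such that, on every $\epsilon$-instance, some $\delta$ makes the algorithm stop at $k=N$.

The tolerance in the second definition may depend on the instance. An upper bound on $\epsilon_{\rm ord}$ therefore applies to every method of tuning $\delta$.

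## 3 Limits of Greedy Selection

### 3.1 The Exact Recovery Threshold

The thresholds are governed by the function
$$G(u)=\frac{\|\mathbf 1+u(e_1-e_2)\|_q}{\|\mathbf 1\|_q}-1,\qquad 0\le u\le2,$$
where the vectors lie in $\mathbb R^L$. For $q=\infty$ we have $G(u)=u$. For finite $q$,
$$G(u)=\Big(1+\frac{2\psi(1,u)}L\Big)^{1/q}-1,\qquad \psi(a,b)=\frac{|a+b|^q+|a-b|^q}2-|a|^q. \tag{1}$$
By strict convexity, $G$ is increasing, and it is positive for $u>0$.

**Lemma 1.** *The following estimates hold.*

1. *$G(u)\le uL^{-1/q}$.*
2. *If $u\le1/2$ and $qu\le C$, then $G(u)\asymp(q-1)u^2/L$, with constants depending only on $C$. For fixed finite $q$, $G(u)\asymp u^2/L$ on $[0,2]$, with constants depending only on $q$.*
3. *If $u\le1$, then $G(u)\ge u-2(\ln L)/q$.*

The proof is in Appendix A. The next lemma shows that each pick lies on a supporting hyperplane of the residuals, and that two well-separated residuals cannot both be close to this hyperplane.

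**Lemma 2.** *Let $R=[r_1,\dots,r_L]\ne0$, and let the column $\hat r$ maximize $\|R^Tr_n\|_q$. There is a unit vector $g$ such that $H=g^T\hat r$ has the following properties.*

1. *$|g^Tr_n|\le H$ and $\|r_n\|\le L^{1/(2q)}H$ for all $n$.*
2. *Let $0<\eta_0\le\mu_0$. If two columns $b,b'$ satisfy $\|b+b'\|^2\le4\mu_0$ and $\|b-b'\|^2\ge4\eta_0$, then*
$$H-g^T\frac{b+b'}2\ \ge\ \frac{\sqrt{\mu_0}}5\,G\Big(\frac{\eta_0}{\mu_0}\Big).$$

The proof is in Appendix B. The lemma assumes nothing about the rank or conditioning of $R$. Applying it at every iteration gives the following guarantee, proved in Appendix C.

**Proposition 1.** *Let $\theta\in(0,1)$, $\gamma=G((1-\theta)\tau)$ and $t=16\epsilon/(K\gamma)$. Consider an $\epsilon$-instance with $\epsilon\le\theta\sigma/(20\sqrt N)$, and suppose that*
$$\text{(a)}\ \ 2t<\min\{1,d(S)\}\qquad\text{or}\qquad\text{(b)}\ \ t\le\theta/(20\sqrt N).$$
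*Then, after relabeling the endmembers, $s_k[\hat n_k]\ge1-t$ for $k=1,\dots,N$, and $\sigma_{\min}(X_{\Lambda_N})\ge7\sigma/8$. In case (a), $\Lambda_N$ is complete.*

The matching example has two slightly dimmed pure pixels, two near-pure pixels, and a large, evenly mixed background. To treat two cases at once, let $\bar G$ denote either $G$, when $\varphi=\|\cdot\|_q$, or $u\mapsto u/\lambda$, when $\varphi$ is an arbitrary symmetric norm.

**Lemma 3.** *Let $0<\omega\le\rho$, $u=\omega^2/\rho^2$, $d\in(0,1]$ and $\zeta\in(0,1)$. In a fixed plane, put $y(z)=(\rho,z\omega)$. Let the $L$ columns of $R$ be*
$$(1-\zeta)y(\pm1),\qquad y(\pm(1-d)),\qquad L-N-2\ \text{copies of}\ y(0),$$
*and $N-2$ vectors orthogonal to the plane. Suppose that, for some $\theta\in(0,1]$,*
$$\zeta>\frac{4d}\theta\,\bar G((1+\theta)u).$$
*Then the columns $y(\pm(1-d))$ have strictly larger scores than the columns $(1-\zeta)y(\pm1)$.*

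The proof is in Appendix D. Together these results give our first main theorem.

**Theorem 1.** *For every $q\in(1,\infty]$ and $\theta\in(0,1)$,*
$$\min\Big\{\frac{\theta\sigma}{20\sqrt N},\ \frac{dK}{32}G((1-\theta)\tau)\Big\}\ \le\ \epsilon_{\rm rec}\ \le\ \min\Big\{\frac\sigma{\sqrt N},\ \frac{4dK}\theta G((1+\theta)\tau)\Big\}.$$
*If $\epsilon$ is below the left-hand side and $d(S)\ge d$, then Stopping Rules 1 and 2 also stop at $k=N$ for every $\delta\in[2\epsilon,7\sigma/8)$.*

**Corollary 1.**

1. *If $\kappa\ge2$ and $1<q\le\kappa^2$, then $\epsilon_{\rm rec}\asymp(q-1)d\sigma/(L\kappa^3)$. For fixed finite $q$ and all $\kappa\ge1$, $\epsilon_{\rm rec}\asymp d\sigma/(L\kappa^3)$, with constants depending on $q$.*
2. *If $16\kappa^2\ln L\le q\le\infty$, then $\epsilon_{\rm rec}\asymp\sigma\min\{1/\sqrt N,\ d/\kappa\}$.*
3. *Fix $N,\sigma,K,d$ and $\beta>0$, and let $q=\beta\ln L$. As $L\to\infty$,*
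$$\epsilon_{\rm rec}=L^{-\max\{0,\ 1-\beta\ln(1+\tau)\}+o(1)}.$$

Both results are proved in Appendix E. In part 3, the $\ell_q$ norm is within the constant factor $e^{1/\beta}$ of the $\ell_\infty$ norm. Nevertheless, the tolerance decays polynomially in $L$ as soon as this factor exceeds $1+\tau\approx1+1/(2\kappa^2)$.

**Remark 1.** For $q=2$, [1, Remark 4] states the Gillis–Vavasis guarantee with amplification $O(\mathrm{cond}(X)\,\kappa^2)$. This cannot hold with a constant independent of $L$. In Lemma 3, take $N=2$, $\rho=\omega=1/\sqrt2$, $d=\theta=1$ and $\zeta=16/L$, which is admissible because $G(2)<4/L$. The endmembers are orthonormal, the noise is $16/L$, and $\mathrm{cond}(X)=O(\sqrt L)$. Yet the first pick is at distance $1/\sqrt2$ from both endmembers. When $X$ has full row rank, applying [3, Theorem 3] to $\|X^Tx\|^2$ gives the factor $\mathrm{cond}(X)^2$, and this example shows that the square is needed.

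### 3.2 Other Norms and Gaussian Noise

The same construction limits every symmetric selection norm.

**Theorem 2.** *For every symmetric norm $\varphi$,*
$$\epsilon_{\rm rec}\le\sigma\min\Big\{\frac1{\sqrt N},\ \frac{8d}{\kappa\lambda}\Big\}.$$

The proof is also in Appendix E. By Corollary 1, SPA is therefore optimal in this class up to an absolute constant. Moreover, a sequence of symmetric norms can keep a positive tolerance as $L\to\infty$ only if it is uniformly equivalent to $\ell_\infty$.

The loss of a factor $L$ does not require adversarial noise.

**Proposition 2.** *Fix $0<\omega<\rho$ and let $a_{1,2}=(\rho,\pm\omega)\in\mathbb R^2$. Take one pure pixel of each endmember and $L-2$ equal mixtures. Add independent $\mathcal N(0,\nu^2I)$ noise, where $L\nu\to\infty$ and $\nu^2\ln L\to0$. For every fixed $q\in(1,\infty)$, with probability tending to one, the first pick of $\ell_q$ SD-SOMP is a mixture, whereas the first two picks of SPA are the pure pixels.*

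The proof is in Appendix F. On this scene, a signal-to-noise ratio growing faster than $\ln L$ suffices for SPA, while every finite $q$ needs a ratio of order $L^2$.

## 4 Limits of Model Order Identification

We now drop the abundance gap and ask when the algorithm returns the correct number of endmembers.

**Theorem 3.** *Let $\gamma=G(\tau/2)$, and consider an $\epsilon$-instance with $\epsilon\le K\gamma/(640\sqrt N)$.*

1. *After relabeling, $\|x[\hat n_k]-a_k\|\le33\epsilon/\gamma$ for $k=1,\dots,N$.*
2. *Stopping Rules 1 and 2 stop at $k=N$ whenever $34\epsilon/\gamma\le\delta<7\sigma/8$.*
3. *Stopping Rule 3 stops at $k=N$ whenever $3\epsilon\le\delta<7\sigma/8$.*

The proof is in Appendix G. The interval in part 2 is empty unless $\epsilon=O(\sigma\gamma)$. Our second main theorem shows that this restriction is inherent in the two rules.

**Theorem 4.** *Let $N\ge4$, $\kappa\ge2000$ and $\gamma'=G(512/\kappa^2)$.*

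1. *For every $0<\epsilon\le K\gamma'/3$, there is an $\epsilon$-instance on which some endmember is at distance at least $\epsilon/(200\gamma')$ from each of the first $N$ picks. On this instance, neither Stopping Rule 1 nor Stopping Rule 2 stops at $k=N$ if $\delta<\epsilon/(200\gamma')$.*
2. *For $\epsilon=750\sigma\gamma'$, there is an $\epsilon$-instance on which neither rule stops at $k=N$ for any $\delta\ge0$.*

*Both statements hold for every symmetric norm if $\gamma'=512/(\kappa^2\lambda)$.*

The proof is in Appendix H. For Rules 1 and 2, the last two theorems give
$$\min\Big\{\frac{\sigma\gamma}{40},\ \frac{K\gamma}{640\sqrt N}\Big\}\le\epsilon_{\rm ord}\le750\,\sigma\gamma'. \tag{2}$$
For Rule 3, Theorem 3 gives $\epsilon_{\rm ord}\ge K\gamma/(640\sqrt N)$. Evaluating $\gamma$ and $\gamma'$ by Lemma 1 yields the following.

**Corollary 2.** *Let $N\ge4$ and $\kappa\ge\max\{2000,\sqrt N\}$. For Stopping Rules 1 and 2,*
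$$\epsilon_{\rm ord}\asymp\frac{(q-1)\sigma}{L\kappa^4}\quad(1<q\le\kappa^2),\qquad\qquad \epsilon_{\rm ord}\asymp\frac\sigma{\kappa^2}\quad(16\kappa^2\ln L\le q\le\infty).$$
*In both ranges, the threshold of Stopping Rule 3 is at least $c\kappa/\sqrt N$ times as large, for an absolute constant $c>0$.*

**Remark 2.** The separation has a geometric cause. Replacing a pure pixel by a slightly mixed one leaves the signal subspace unchanged, but it cuts a corner off the convex hull. Along a long edge, the missing corner can be deeper than the distance between two other endmembers. A convex hull test then either counts the corner as a new endmember or merges those two.

## 5 Conclusion

The exact recovery threshold, the error amplification and the model order threshold of $\ell_q$ SD-SOMP are all governed by the function $G$. In the worst case, $q=\infty$ is the best symmetric selection norm up to constants, and for ill-conditioned endmembers the unconstrained stopping rule is more robust than the constrained ones. Our examples use a dominant, balanced background, so they do not conflict with the Dirichlet simulations in [1]. We have not optimized the constants. When $\kappa<\sqrt N$, the bounds in (2) leave a gap of order $\sqrt N/\kappa$.

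## Appendix

### A. Proof of Lemma 1

For $u\le2$ we have $|\mathbf 1+u(e_1-e_2)|\le\mathbf 1+ue_1$ entrywise, so part 1 follows from the triangle inequality. Part 3 follows from
$$G(u)\ge(1+u)L^{-1/q}-1\ge(1+u)\big(1-(\ln L)/q\big)-1.$$

For part 2, put $x=2\psi(1,u)/L$. By (1),
$$\ln(1+x)/q\le G(u)\le x/q. \tag{3}$$
If $u\le1/2$, Taylor's theorem gives $2\psi(1,u)=q(q-1)u^2(1+z)^{q-2}$ for some $|z|\le u$. When $qu\le C$, the last factor lies in $[e^{-2C},e^{2C}]$. Hence $x$ is bounded, and (3) gives the first claim. For fixed $q$, the function $\psi(1,u)/u^2$ extends to a positive continuous function on $[0,2]$, and (3) gives the second claim. ∎

### B. Proof of Lemma 2

**Step 1: The hyperplane.** Let $f(y)=\|R^Ty\|_q$ and $F=f(\hat r)>0$. Choose $z$ of unit dual norm with $z^TR^T\hat r=F$. Then $\|z\|_1\le L^{1/q}$. Put $T=\|Rz\|>0$ and $g=Rz/T$. Hölder's inequality gives
$$T|g^Ty|\le f(y)\quad\text{for all }y,\qquad TH=F. \tag{4}$$
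Since $f(r_n)\le F$, we get $|g^Tr_n|\le H$. Consequently $T=\sum_nz_n\,g^Tr_n\le HL^{1/q}$, and so
$$F\le H^2L^{1/q}. \tag{5}$$
Together with $\|r_n\|^2\le f(r_n)\le F$, this proves part 1.

**Step 2: The depth of a midpoint.** Write $b=m+w$ and $b'=m-w$. Swapping $b$ and $b'$ if necessary, assume $c=m^Tw\ge0$. Put
$$\mu=\|m\|^2,\qquad\eta=\|w\|^2,\qquad h=|g^Tm|\le\min\{H,\sqrt\mu\},\qquad D=H-h.$$
It suffices to bound $D$ from below. First let $q<\infty$. Since $\psi\ge0$, keeping only the term $r_n=b$ in the sum below gives
$$F^q-f(m)^q\ge\frac{f(b)^q+f(b')^q}2-f(m)^q=\sum_n\psi(r_n^Tm,r_n^Tw)\ge\psi(\mu+c,\eta+c).$$
The derivative of the last expression in $c$ is $q(\mu+\eta+2c)^{q-1}-q(\mu+c)^{q-1}\ge0$. The expression is therefore at least $\psi(\mu,\eta)$.

By (4), $f(m)\ge Fh/H$. Using (5) and $h\le H$, we obtain
$$\frac{\psi(\mu,\eta)}L\le H^{2q}\big(1-(h/H)^q\big)\le(h+D)^{2q}-h^{2q}\le(\sqrt\mu+D)^{2q}-\mu^q .$$
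The last step uses convexity and $h\le\sqrt\mu$.

Let $\xi$ be a random variable equal to $1$ and to $-1$ with probability $1/(2L)$ each, and to $0$ otherwise. Define $p(\mu,\eta)=\|\mu+\eta\xi\|_{L^q}-\mu\ge0$. Since $\mathbb E|\mu+\eta\xi|^q=\mu^q+\psi(\mu,\eta)/L$, we have shown that
$$D\ge\sqrt{\mu+p(\mu,\eta)}-\sqrt\mu. \tag{6}$$
For $q=\infty$ we have $p=\eta$. Then (6) also holds, because $H^2\ge\max\{\|b\|^2,\|b'\|^2\}\ge\mu+\eta$ by part 1.

**Step 3: Monotonicity.** The function $p$ is convex and even in $\eta$, hence non-decreasing for $\eta\ge0$. It is non-increasing in $\mu$ by the triangle inequality. Also, $\sqrt{\mu+p}-\sqrt\mu$ increases with $p$ and decreases with $\mu$. Thus (6) remains true with $(\mu_0,\eta_0)$ in place of $(\mu,\eta)$. By homogeneity,
$$D\ge\sqrt{\mu_0}\,\big(\sqrt{1+p_0}-1\big),\qquad p_0=p(1,\eta_0/\mu_0)\le1 .$$
Concavity of $x\mapsto(1+x)^{1/q}-1$ and (1) give $p_0\ge G(\eta_0/\mu_0)/2$. For $q=\infty$ this inequality is immediate. Finally, $\sqrt{1+p_0}-1\ge(\sqrt2-1)p_0$ and $(\sqrt2-1)/2>1/5$. ∎

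### C. Proof of Proposition 1

Put $t_0=0$ in case (a) and $t_0=t$ in case (b). Assume inductively that $s_j[\hat n_j]\ge1-t_0$ for $j\le k$, where $0\le k\le N$.

**Step 1: Conditioning.** Let $B$ be $A$ with its first $k$ columns replaced by the picks. Then $B=A(I+E)+V$, where the columns of $E$ and $V$ have norms at most $\sqrt2t_0$ and $\epsilon$, respectively. Hence
$$\sigma_{\min}(B)\ge\sigma(1-\sqrt{2N}\,t_0)-\sqrt N\epsilon\ge(1-\theta/8)\sigma. \tag{7}$$
For $k=N$ this is the claimed singular value bound.

Now let $k<N$ and $P=P^\perp_{X_{\Lambda_k}}$. For $z$ supported on $\{k+1,\dots,N\}$, (7) gives $\|PAz\|\ge(1-\theta/8)\sigma\|z\|$. Let $b_i$ be the residual of a fixed pure pixel of endmember $i$. Since $\epsilon\le\theta\sigma/(20\sqrt2)$, distinct $i,j>k$ satisfy
$$\|b_i-b_j\|\ge\sqrt2(1-\theta/5)\sigma,\qquad\|b_i\|\ge4\sigma/5,\qquad\|b_i\|^2\le(1+\theta/10)K^2. \tag{8}$$
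Moreover, for every $n$,
$$\Big\|Px[n]-\sum_{i=1}^Ns_i[n]b_i\Big\|\le2\epsilon. \tag{9}$$
Apply Lemma 2 to $R_k$ and the next pick. Put $D_i=H-g^Tb_i\ge0$ and $\Gamma=K\gamma/8$.

**Step 2: Endmembers not yet picked.** Let $\mu_*=K^2-\sigma^2/2\ge K^2/2$, so that $\tau\mu_*=\sigma^2/2$. Set
$$\mu_0=(1+3\theta/5)\mu_*,\qquad\eta_0=(1-\theta)\tau\mu_0 .$$
For distinct $i,j>k$, (8) and the parallelogram law give
$$\tfrac14\|b_i-b_j\|^2\ge(1-2\theta/5)\frac{\sigma^2}2\ge\eta_0,\qquad \tfrac14\|b_i+b_j\|^2\le\mu_*+\theta\Big(\frac{K^2}{10}+\frac{\sigma^2}5\Big)\le\mu_0 .$$
By Lemma 2, $(D_i+D_j)/2\ge K\gamma/(5\sqrt2)\ge\Gamma$. After relabeling, we may therefore assume $D_i\ge\Gamma$ for all $i>k+1$.

**Step 3: Endmembers already picked.** For $j\le k$, pick $j$ has zero residual and $s_j[\hat n_j]\ge3/4$. From (9) and $|g^Tb_i|\le H$ we obtain $g^Tb_j\le H/3+8\epsilon/3$.

Lemma 1 gives $K\gamma\le K\tau L^{-1/q}\le\sigma L^{-1/q}$. Lemma 2 and (8) then give $H\ge\frac45\sigma L^{-1/(2q)}\ge6\Gamma$. Since $\epsilon=t\Gamma/2\le\Gamma$, it follows that
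$$D_j\ge(2H-8\epsilon)/3\ge\Gamma .$$

**Step 4: The new pick.** Let $s=s[\hat n_{k+1}]$. By (9), $H\le\sum_is_i\,g^Tb_i+2\epsilon$. Hence
$$(1-s_{k+1})\Gamma\le\sum_is_iD_i\le2\epsilon,$$
which gives $s_{k+1}\ge1-t$. In case (a), $\|s-e_{k+1}\|_1\le2t<d(S)$, so $s=e_{k+1}$. This completes the induction. ∎

### D. Proof of Lemma 3

Let $h(z)=\varphi(R^Ty(z))/\rho^2$. Apart from $N-2$ zeros, the entries of $R^Ty(z)/\rho^2$ are
$$(1-\zeta)(1\pm uz),\qquad 1\pm(1-d)uz,\qquad 1\ \ (L-N-2\text{ times}).$$
Thus $h$ is convex and even. We claim that
$$h(z)\le\big(1+4\bar G(uz)\big)h(0),\qquad0\le z\le2. \tag{10}$$

For finite $q$, we have $h(z)^q-h(0)^q\le4\psi(1,uz)$ and $h(0)^q\ge L-N\ge L/2$. By concavity and (1),
$$h(z)/h(0)\le\big(1+8\psi(1,uz)/L\big)^{1/q}\le1+4G(uz).$$
For a general symmetric norm, including $\ell_\infty$, only two entries exceed their values at $z=0$ in absolute value, each by at most $uz$. So $h(z)\le h(0)+2uz$. At $z=0$ at least $L/2$ entries equal one, so $h(0)\ge\lambda/2$. This proves (10).

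Convexity, (10) and $h(0)\le h(1)$ now give
$$h(1)-h(1-d)\le\frac d\theta\big(h(1+\theta)-h(1)\big)\le\frac{4d}\theta\,\bar G((1+\theta)u)\,h(1)<\zeta h(1).$$
Hence $h(\pm(1-d))>(1-\zeta)h(\pm1)$. ∎

### E. Proof of Theorems 1 and 2 and Corollary 1

**Step 1: Recovery.** The lower bound in Theorem 1 is case (a) of Proposition 1. In that case, each of the first $N$ picks is at distance at least $7\sigma/8$ from the span of its predecessors, so neither rule stops early. Also, $\|x[n]-X_{\Lambda_N}s[n]\|\le2\epsilon$ for all $n$, so both rules stop at $k=N$.

**Step 2: Failure at $\epsilon=\sigma/\sqrt N$.** Take $A=\sigma I$. Let the pure pixels be $\sigma(e_i-\mathbf 1/N)$, and let all other pixels be the noiseless centroid $\sigma\mathbf 1/N$. The noise is $\sigma/\sqrt N$, and $d(S)=2-2/N\ge1$.

A pixel has positive score exactly when its residual is nonzero. Since $X$ has rank $N$, the first $N$ picks are linearly independent, for any norm $\varphi$. The $N$ pure pixels sum to zero, so $\Lambda_N$ is not complete.

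**Step 3: Failure caused by the background.** Suppose that
$$(4dK/\theta)\,\bar G((1+\theta)\tau)<\epsilon<\sigma/\sqrt N .$$
Use Lemma 3 with $\rho^2=K^2-\sigma^2/2$, $\omega^2=\sigma^2/2$ and $\zeta=\epsilon/K$, so that $u=\tau$. Take $y(\pm1)$ as two endmembers. Let the other $N-2$ endmembers have norm $K$ and be orthogonal to the plane and to each other, with one noiseless pixel each.

All endmembers have norm $K$, and $\sigma_{\min}(A)=\sigma$. The noise is $\epsilon$, and $d(S)=d$. Picking a pixel outside the plane does not change the residuals or scores within it. By Lemma 3, the first pixel picked from the plane is mixed, so $\Lambda_N$ is not complete.

With $\bar G=G$, this completes the proof of Theorem 1. With $\bar G(u)=u/\lambda$ and $\theta=1$, it proves Theorem 2, since $\tau\le\kappa^{-2}$.

**Step 4: The corollary.** Parts 1 and 2 follow from Theorem 1 with $\theta=1/2$, Lemma 1, and $1/(2\kappa^2)\le\tau\le1/\kappa^2$. In part 1, the term $\sigma/\sqrt N$ does not affect the order, because $L\ge N$.

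For part 3, fix $u\in(0,2]$. Then $2\psi(1,u)=(1+o(1))L^{\beta\ln(1+u)}$. By (3) and $G(u)\le u$,
$$G(u)=L^{-\max\{0,\,1-\beta\ln(1+u)\}+o(1)}.$$
Insert this in Theorem 1 with $u=(1\pm\theta)\tau$, and then let $\theta\to0$. ∎

### F. Proof of Proposition 2

Write $v[n]=(\alpha_n,\alpha_n')$, and let pixels 1 and 2 be the pure ones. With probability at least $1-1/L$, all noise vectors have norm at most $2\nu\sqrt{\ln L}=o(1)$. On this event SPA succeeds for large $L$, by Theorem 1 with $d=1$.

On the same event, consider any pixel $x=(\rho+\alpha,z)$. For $m\ge3$, the correlation
$$x[m]^Tx=(\rho+\alpha_m)(\rho+\alpha)+\alpha_m'z$$
equals $\rho^2+o(1)$. Expanding its $q$th power in $\alpha_m'z$ gives, uniformly over the pixels,
$$\|X^Tx\|_q^q=W(\rho+\alpha)^q+O\Big(1+|Z|+\sum_{m\ge3}\alpha_m'^2\Big).$$
Here $W=\sum_{m\ge3}|\rho+\alpha_m|^q=(1+o(1))L\rho^q$ and $Z=\sum_{m\ge3}|\rho+\alpha_m|^{q-1}\alpha_m'$.

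The variable $Z$ has mean zero and variance $O(L\nu^2)$. The error term is therefore $O_P(1+\nu\sqrt L+L\nu^2)=o_P(L\nu)$. With probability tending to one, some $n\ge3$ has $\alpha_n\ge\max\{\alpha_1,\alpha_2\}+\nu$. The main term of that pixel exceeds those of both pure pixels by at least a constant times $L\nu$. Hence the first pick is a mixture. ∎

### G. Proof of Theorem 3

Since $K\gamma\le\sigma$, case (b) of Proposition 1 applies with $\theta=1/2$. Thus
$$\|x[\hat n_k]-a_k\|\le2Kt+\epsilon\le33\epsilon/\gamma,$$
which is part 1.

Let $Y=X_{\Lambda_N}$. Because $\sigma_{\min}(Y)\ge7\sigma/8$, none of the three rules stops before $k=N$ when $\delta<7\sigma/8$. By part 1, $\|x[n]-Ys[n]\|\le34\epsilon/\gamma$ for all $n$. This proves part 2.

For part 3, write $Y=A\hat S+V$, where $\hat S$ and $V$ hold the abundances and noise vectors of the picks. Every column of $\hat S-I$ has $\ell_1$ norm at most $2t\le1/2$. So $\hat S$ is invertible, and $c=\hat S^{-1}s[n]$ satisfies $\|c\|_1\le2$. Therefore $\|x[n]-Yc\|=\|v[n]-Vc\|\le3\epsilon$ for all $n$. ∎

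### H. Proof of Theorem 4

**Step 1: The instance.** Put $\rho=K/8$, $\omega=2\sigma$ and $u=\omega^2/\rho^2=256/\kappa^2$. Then $\rho\ge125\omega$ and $\gamma'=\bar G(2u)\le2u$. For $d\in(0,1/4]$, let
$$\zeta=5d\gamma'\le d/1500 .$$
In $\mathbb R^{N+1}$, define
$$a_1=Ke_1,\qquad a_2=2\rho e_1+\rho e_2+\omega e_3,\qquad a_3=\rho e_1+\rho e_2-\omega e_3,$$
$$a_4=(K-\omega)e_1+\omega e_4,\qquad a_j=Ke_j\quad(5\le j\le N).$$
All these vectors have norm at most $K$. If $y=Az$, then coordinates $2,\dots,N$ give $\|(z_2,\dots,z_N)\|\le\|y\|/\omega$. The first coordinate then gives
$$|z_1|\le\frac{\|y\|}K+\sqrt{\tfrac1{16}+\tfrac1{64}+1}\ \frac{\|y\|}\omega\le1.1\,\frac{\|y\|}\omega .$$
Hence $\sigma_{\min}(A)\ge\omega/2=\sigma$.

The pixels are the vectors $a_j$ for $j\notin\{2,3\}$, together with the *edge pixels*
$$p_+=(1-\zeta)a_2+\iota'e_{N+1},\qquad p_-=(1-\zeta)a_3,$$
$$w_+=(1-\tfrac d2)a_2+\tfrac d2a_3,\qquad w_-=(1-\iota)\big(\tfrac d2a_2+(1-\tfrac d2)a_3\big),$$
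and $L-N-2$ copies of $(1-\iota)(a_2+a_3)/2$. The parameters $\iota,\iota'>0$ serve only to remove ties. We choose $\iota$ sufficiently small, and then $\iota'$ sufficiently small. Since $\|a_2\|<2.5\rho$, this is an $\epsilon$-instance with
$$\epsilon=2.5\,\zeta\rho=12.5\,d\rho\gamma'. \tag{11}$$

**Step 2: The order of the picks.** The pixels $a_j$, $j\ge5$, are orthogonal to all others. Each has score $K^2$ until it is picked, and picking it affects no other residual or score. We show that, for $\iota'=0$, the remaining picks are $a_1,w_+,p_-,a_4$ in this order, each being the unique maximizer among the remaining pixels.

*First pick.* For any two remaining pixels $x,x'$ with $x\ne a_1$, we claim that $0\le x'^Tx<x'^Ta_1$.

- If both are edge pixels, this follows from $5\rho^2+\omega^2<8\rho^2$.
- If $x=x'=a_4$, it follows from $(K-\omega)^2+\omega^2<K(K-\omega)$.
- In all other cases, only the first coordinate contributes, and $0<x_1<K$.

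By monotonicity and homogeneity of $\varphi$, $a_1$ has the strictly largest score.

*Second pick.* After $e_1$ is projected out, $a_4$ has residual $\omega e_4$, which is orthogonal to all other residuals. Its score stays at $\omega^2$ until it is picked. For $\iota=0$, the residuals form the configuration of Lemma 3, and $\zeta>4d\bar G(2u)$. So $w_+$ strictly beats $p_\pm$, and this persists for small $\iota$. Its score is also at least $\rho^2>\omega^2$.

For $\iota>0$, the correlation vectors of $y(1-d)$ and $y(-(1-d))$ agree up to permutation, except in the two entries belonging to $w_\pm$. These entries are, respectively,
$$\big(c_+,\ (1-\iota)c_-\big)\quad\text{and}\quad\big(c_-,\ (1-\iota)c_+\big),\qquad c_\pm=\rho^2\pm(1-d)^2\omega^2 .$$
The first pair weakly majorizes the second. Hence $y(1-d)$ scores at least as much as $y(-(1-d))$, and by convexity at least as much as $y(0)$. Because of their factor $1-\iota$, the pixel $w_-$ and the midpoints score strictly less than $w_+$.

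*Third pick.* The residuals of the edge pixels now lie on one line, so their scores are proportional to their lengths. A pixel whose previous residual was $c\,y(z)$ now has a residual of length
$$c\,|z-(1-d)|\ \rho\omega/\|y(1-d)\|.$$
Since $(1-\zeta)(2-d)>2-2d$, the unique longest residual belongs to $p_-$. Its length exceeds $1.5\,\omega/\sqrt2>\omega$, so $p_-$ also beats $a_4$.

*Fourth pick.* Only $a_4$ remains. As $\omega^2<K^2$, it is picked after all the $a_j$, $j\ge5$, so it is pick $N$.

All these comparisons are strict, so they persist for small $\iota'>0$. The first $N$ picks then span the first $N$ coordinate directions. Only $p_+$ has a nonzero residual afterwards, so it is pick $N+1$.

**Step 3: Proof of part 1.** Let $\ell=e_1+7e_2$. Each of the first $N$ picks $x$ satisfies $\ell^Tx\le(9-d/2)\rho$. On the other hand, $\ell^Ta_2=9\rho$ and $\ell^Tp_+=9(1-\zeta)\rho$. By (11), the distance from either $a_2$ or $p_+$ to the convex hull of these picks is at least
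$$\frac{(d/2-9\zeta)\rho}{\sqrt{50}}>\frac{d\rho}{15}>\frac\epsilon{200\gamma'}. \tag{12}$$
Every $\epsilon\in(0,K\gamma'/3]$ arises in (11) from some $d\le1/4$. Since both rules test $p_+$ at $k=N$, part 1 follows.

**Step 4: Proof of part 2.** Take $d=30\omega/\rho\le1/4$. Then $\epsilon=750\sigma\gamma'$ and $\zeta\rho\le\omega/50$, and the distance in (12) exceeds $2\omega$. Let $\mathcal C$ be the convex hull of the first $N-1$ picks.

For Rule 2, the tested distance at $k=N-1$ is at most $\|a_4-a_1\|=\sqrt2\,\omega$. At $k=N$ it exceeds $2\omega$. Any $\delta$ that passes the test at $k=N$ therefore also passes it at $k=N-1$.

For Rule 1, we first identify the pixel farthest from $\mathcal C$. The pixel $a_4$ is within $\sqrt2\,\omega$ of $\mathcal C$. The pixel $w_-$ and the midpoints lie within $O(\iota)$ of the segment $[w_+,a_3]$, and every point of that segment is within $\zeta\|a_3\|\le\omega/25$ of $\mathcal C$. So the farthest pixel is $p_+$.

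It remains to show that adding $a_4$ to $\mathcal C$ does not reduce the distance to $p_+$. Let $\pi$ be the projection of $p_+$ onto $\mathcal C$, and put $g=p_+-\pi$. Then $g_4=0$, and the optimality of $\pi$ gives
$$g^T(p_+-w_+)\ge\|g\|^2>2\omega\|g\| .$$
Moreover,
$$p_+-w_+=\tfrac12d\rho\,e_1+\big(d\omega e_3-\zeta a_2+\iota'e_{N+1}\big),$$
and the bracketed vector has norm less than $\omega$. Therefore $g_1>0$, and
$$g^Ta_4=g^Ta_1-\omega g_1<g^Ta_1\le g^T\pi .$$
Thus $\pi$ is also the projection of $p_+$ onto $\mathrm{conv}(\mathcal C\cup\{a_4\})$. The largest distance from a pixel to the hull is the same at $k=N-1$ and at $k=N$. No tolerance can make Rule 1 pass for the first time at $k=N$. ∎

## References

[1] X. Fu, W.-K. Ma, T.-H. Chan, and J. M. Bioucas-Dias, "Self-dictionary sparse regression for hyperspectral unmixing: Greedy pursuit and pure pixel search are related," *IEEE J. Sel. Topics Signal Process.*, 2015. arXiv:1409.4320.

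[2] M. C. U. Araújo *et al.*, "The successive projections algorithm for variable selection in spectroscopic multicomponent analysis," *Chemometr. Intell. Lab. Syst.*, 2001.

[3] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 36, no. 4, pp. 698–714, 2014.

[4] G. Barbarino and N. Gillis, "On the robustness of the successive projection algorithm," arXiv:2411.16195, 2024.

[5] N. Gillis and W.-K. Ma, "Enhancing pure-pixel identification performance via preconditioning," *SIAM J. Imaging Sci.*, 2015. arXiv:1406.5286.

[6] J. Jin, Z. T. Ke, G. Moryoussef, J. Tang, and J. Wang, "Improved algorithm and bounds for successive projection," in *Proc. ICLR*, 2024. arXiv:2403.11013.

[7] J.-F. Determe, J. Louveaux, L. Jacques, and F. Horlin, "On the noise robustness of simultaneous orthogonal matching pursuit," arXiv:1602.03400, 2016.

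[8] C.-I Chang, W. Xiong, H.-M. Chen, and J.-W. Chai, "Maximum orthogonal subspace projection approach to estimating the number of spectral signal sources in hyperspectral imagery," *IEEE J. Sel. Topics Signal Process.*, 2011.

[9] R. Bhatia, *Matrix Analysis*. Springer, 1997.
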